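# A Perceptron Convergence Theorem for MLPs, and Why It Takes Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a Multi-Layer Perceptron (MLP), trained by plain stochastic gradient descent without weight decay, can compete with the best MLP in the way the Margin Perceptron competes with the best hyper-plane. We first prove a lower bound for one hidden layer, valid for every width and every initialization. As long as an update does not greatly overshoot the margin, some set of $L$ linearly separable points in the plane requires $\Omega(L^{1/3})$ updates. We then show that a fully connected MLP with two hidden layers, a single learning rate and a simple data-independent initialization needs only $O(\log^2 L)$ updates on the same points. This follows from a general convergence theorem. If some one-hidden-layer MLP, of any size, separates data in $\mathbb R^n$ with margin $\rho$ and hidden weights of norm at most $\Lambda$, a wide enough network stops after $O(n\log(2\Lambda/\rho)/\rho^2)$ updates. The theorem also gives a dimension-free bound and a guarantee on the final margin, where every fixed kernel can be exponentially worse. Finally, we extend it to non-separable classes with early stopping.

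## 1. Introduction

The theorem of Novikoff (1962) bounds the number of Perceptron updates in terms of the margin of the best hyper-plane, whatever the data and their order. Collobert and Bengio (2004) added that, with the hinge criterion and a small learning rate, the Perceptron stops with nearly half of this margin, without any weight decay. For MLPs they bounded the growth of the weights, but did not show that training stops, nor compare its result with the best MLP. The search for such a theorem goes back at least to Minsky and Papert (1969).

Later versions of Novikoff's theorem for MLPs still refer to a hyper-plane, either in the input space (Brutzkus et al., 2018) or in the feature space fixed by the initialization (Ji & Telgarsky, 2020). The margin of the best MLP has been reached with weight decay and injected noise (Wei et al., 2019), in an infinite-time limit whose existence is assumed (Chizat & Bach, 2020), or by constraining the directions of the hidden units (Chizat & Bach, 2020; Telgarsky, 2023). Update bounds relative to the best MLP are known for algorithms other than gradient descent (Rakhlin et al., 2015; Daniely et al., 2025). Our aim is to obtain such a bound for unmodified back-propagation on a fully connected network, and to find the depth that it requires.

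We set up the framework in the next section, and recall in section 3 why a fixed feature space cannot give this bound. In section 4 we prove that one hidden layer cannot give it either, in the regime of steps where the Margin Perceptron has a large margin. Section 5 describes an initialization for two hidden layers, and section 6 proves the convergence theorem for it. Together they give an exponential gap in number of updates between one and two hidden layers, on a task which a single unit represents. Section 7 treats non-separable classes.

## 2. Framework Definition

The training set is $(x_l,y_l)_{l=1\dots L}$, with $x_l\in\mathbb R^n$, $\|x_l\|\le1$ and $y_l\in\{-1,1\}$. We write $\tilde x=(x,1)$, so that $1\le\|\tilde x\|\le\sqrt2$. We use two transfer functions:

- the rectifier $|z|_+=\max(0,z)$, with derivative $\mathbf 1\{z>0\}$;
- the hard tanh $\operatorname{ht}(z)=\max(-1,\min(1,z))$, with derivative $\mathbf 1\{|z|\le1\}$.

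The letters $C$ and $c$, without subscript, denote positive absolute constants which may change from line to line.

Every model $f_\theta$ is trained by stochastic gradient descent on the criterion $|\beta-yf_\theta(x)|_+$, with $\beta>0$ and a constant learning rate $\lambda$. This gives Algorithm 1. None of our bounds on the number of updates depends on the order of the examples.

**Algorithm 1** Margin Back-Propagation

```
Initialize θ, independently of the training set
repeat
    for l ∈ {1..L} do
        if y_l f_θ(x_l) ≤ β then
            θ ← θ + λ y_l ∇f_θ(x_l)
        end if
    end for
until a whole pass makes no update
```

We call a run *$\kappa$-stable* if all its iterates, including the first and the last, satisfy

$$\lambda\,\|\nabla f_\theta(x)\|^2\le\kappa\beta\qquad\text{for all }\|x\|\le1,\tag{1}$$

where the gradient is taken with respect to the trained parameters. To first order, one update then changes the output by at most $\kappa$ times the required margin. For a Perceptron on data of radius $R$, with $\beta=1$, this number is $\lambda R^2$, and the guarantee of Collobert and Bengio (2004) is a fraction $1/(2+\kappa)$ of the best margin.

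Our references are MLPs with one hidden layer and any number of units. For $\Lambda\ge1$, let $\mathcal G(\Lambda)$ be the set of functions

$$g(x)=\sum_i a_i\operatorname{ht}(u_i\cdot\tilde x),\qquad \sum_i|a_i|\le1,\quad\|u_i\|\le\Lambda .\tag{2}$$

An output bias is the unit $u_i=(0,1)$. For $0<\rho\le1$, the training set is *$(\rho,\Lambda)$-separable* if some $g\in\mathcal G(\Lambda)$ satisfies $y_l\,g(x_l)\ge\rho$ for all $l$. With $k$ units we have $\sum_i|a_i|\le\sqrt k\,\|a\|$, so one may take for $\rho$ the usual margin in the hidden layer space, divided by the radius $\sqrt k$ of this space.

## 3. A Note on Fixed Feature Spaces

Take as inputs all points of $\{\pm1/\sqrt n\}^n$. For a set $S$ of coordinates, use the label $\chi_S(x)=(-1)^k$, where $k$ counts the positive coordinates of $x$ in $S$. The count $k$ is affine in $x$, and

$$(-1)^k=1+\sum_{j=1}^{|S|}(-1)^j\big(1+\operatorname{ht}(2k-2j+1)\big).$$

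The constant terms add up to $0$ or $1$, so each of these training sets is $(\frac1{n+1},2n)$-separable.

Now let $f(x)=w\cdot\Phi(x)$, where $\Phi$ is fixed and $\|\Phi(x)\|\le R$. By Parseval's identity, $\sum_S\|\mathbb E_x\,\chi_S(x)\Phi(x)\|^2\le R^2$. For some $S$, every $w$ therefore satisfies

$$\min_x\chi_S(x)f(x)\le2^{-n/2}R\|w\|.$$

Starting from $w=0$, each update adds at most $2\lambda\beta+\lambda^2R^2$ to $\|w\|^2$. We recover a known fact (see Forster et al., 2003), which we state for comparison.

**Theorem 1** *For every feature map $\Phi$ of radius $R$, some $(\frac1{n+1},2n)$-separable training set has margin at most $2^{-n/2}R$ in the feature space. On this set, Algorithm 1 started at zero makes at least $2^n/(2\kappa+\kappa^2)$ updates, where $\kappa=\lambda R^2/\beta$.*

Thus, a convergence theorem relative to $\mathcal G(\Lambda)$ has to use the changes of the hidden layer space during training.

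## 4. A Lower Bound for One Hidden Layer

In this section $n=2$ and $\lambda\le1$. The model is

$$f(x)=b+\sum_{i=1}^Nw_i\,h(z_i(x)),\qquad z_i(x)=v_i\cdot x+d_i,\tag{3}$$

where $h$ is the rectifier or the hard tanh. We set $\omega=1$ if the output weights are trained, and $\omega=0$ if they are fixed, as in the Simple MLP of Collobert and Bengio (2004). Condition (1) implies

$$\lambda\sum_i\Big(\omega\,h(z_i(x))^2+w_i^2\,h'(z_i(x))\Big)\le\kappa\beta\qquad\text{for all }\|x\|\le1.\tag{4}$$

We will see that a unit which is able to turn is too flat to help. A unit which is steep enough cannot turn, and few of these point in the right direction.

**Three facts about one unit.** Let $\langle\cdot\rangle$ denote the average over the unit disc, and let $B$ be the disc of radius $1/2$ about the origin. For $z(x)=v\cdot x+d$, we have:

(a) $h(z(x))^2\le8\langle h(z)^2\rangle$ for all $x\in B$.

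If $h'(z(x_0))=1$ for some $x_0\in B$, and $v\neq0$, we also have:

(b) $h(z(x)+e)^2\le C\langle h(z)^2\rangle$ for all $x\in B$ and $|e|\le\|v\|$;

(c) for $\tau\ge0$, the mean of $s\mapsto h(s+\tau)-h(s-\tau)$ over any interval of length at least $\|v\|/4$ is at most $C\tau\langle h'(z)\rangle$.

For (a), monotonicity gives $|h(z)|\ge|h(z(x))|$ on half of the disc of radius $1/2$ about $x$. This half-disc is one eighth of the unit disc.

For the rectifier, $z(x)>v\cdot(x-x_0)\ge0$ on such a half-disc about $x_0$. Hence $\langle h(z)^2\rangle\ge\|v\|^2/128$ and $\langle h'(z)\rangle\ge1/8$. Since $h$ is 1-Lipschitz, (b) and (c) follow.

For the hard tanh, $z(B)$ is an interval of length $\|v\|$, so $M=\sup_B|h(z)|$ is at least $\min(1,\|v\|/2)$. Then $|h(z(x)+e)|\le\min(1,M+\|v\|)\le3M$, and (a) gives (b). The function in (c) is at most $2\tau$ and has integral $4\tau$, so its mean is at most $\tau\min(2,16/\|v\|)$. The set $\{|z|\le1\}$ contains a strip of width $1/\|v\|$ with $x_0$ on its edge, so $\langle h'(z)\rangle\ge c\min(1,1/\|v\|)$. This gives (c).

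**The training set.** Let $L=2m$ with $m\ge4$, and $\gamma=1/(20m^2)$. We draw uniformly and independently a unit vector $u$, an offset $p\in[-\frac14,\frac14]$ and a sign $\sigma$. For $k=1,\dots,m$, the points

$$x_k^\pm=(p\pm\gamma)\,u+\frac k{4m}\,u^\perp\tag{5}$$

receive the labels $\pm\sigma$. They lie in $B$, and the line $u\cdot x=p$ separates the classes at distance $\gamma$. For a function $F$, let

$$J(F)=\frac\sigma m\sum_{k=1}^m\big(F(x_k^+)-F(x_k^-)\big).$$

Algorithm 1 can stop only when $J(f)>2\beta$. The bias $b$ does not affect $J$.

Fix an integer $T\ge1$ and an initialization satisfying (4), denoted by a superscript $0$. Consider a $\kappa$-stable run with at most $T$ updates. Let $W_i$ be the largest value of $|w_i|\,h'(z_i(x_l))$ over its updates, $x_l$ being the example used (and $W_i=0$ if there is no update). The vector $(v_i,d_i)$ stays within distance

$$\Delta_i=\sqrt2\,\lambda W_iT$$

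of its initial value. At each iterate, let $S_i=\sup_B|h(z_i)|$. Summing (4) over the updates, and averaging it over the disc with (a), we obtain

$$\sum_i\lambda W_i^2\le T\kappa\beta,\qquad\sum_i\omega\lambda S_i^2\le8\kappa\beta .\tag{6}$$

We split each update of a unit in two. The *hidden step* moves $(v_i,d_i)$ and keeps the old $w_i$; it is non-zero only when $|w_i|\le W_i$. The *output step* then moves $w_i$ by at most $\omega\lambda S_i$, with the old $S_i$.

Unit $i$ is *mobile* if $\|v_i^0\|\le m\Delta_i$, and *pinned* otherwise. It is *aligned* if $|v_i^0\cdot u^\perp|<2\|v_i^0\|/m$.

**Mobile units.** Here $\|v_i\|\le2m\Delta_i$ throughout, so

$$|J(h(z_i))|\le2\gamma\|v_i\|\le\lambda W_iT/m .$$

A hidden step thus changes $J(f)$ by at most $2\lambda W_i^2T/m$. Since $\lambda\le1$, an output step changes it by at most $(\omega\lambda S_i^2+\lambda W_i^2)T/m$. By (6), the mobile units contribute at most $11\,T^3\kappa\beta/m$ over the whole run.

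**Pinned units which are not aligned.** At every iterate, and on the segments joining consecutive iterates, we have $|v_i\cdot u^\perp|\ge\|v_i^0\|/m$ and $\|v_i\|\le2\|v_i^0\|$. Consider the $m$ closed intervals with endpoints $z_i(x_k^-)$ and $z_i(x_k^+)$. Their length is at most $\|v_i^0\|/(5m^2)$, and their centers are at least $\|v_i^0\|/(4m^2)$ apart. They are therefore disjoint.

As $h$ is monotone, this gives $|J(h(z_i))|\le2S_i/m$. By (6) and the Cauchy-Schwarz inequality, the output steps contribute at most $16\,T\kappa\beta/m$.

A hidden step adds to $z_i$ an affine function $e$, with $|e|\le2\lambda W_i$ on $B$ and $|e(x_k^+)-e(x_k^-)|\le\gamma\lambda W_i$. It changes $f$ by

$$w_i\int_0^1h'(z_i+se)\,e\;ds .$$

The function $h'$ has at most two jumps. By disjointness, for each $s$ there are at most two indices $k$ where $h'(z_i+se)$ differs between $x_k^+$ and $x_k^-$. The step thus changes $J(f)$ by at most $\lambda W_i^2(4/m+\gamma)$. By (6), the hidden steps contribute at most $5\,T^2\kappa\beta/m$.

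**Pinned units which are aligned.** We bound these using only their initial values. Let

$$H_i^2=\langle h(z_i^0)^2\rangle,\qquad q_i=\lambda\big(\omega H_i^2+(w_i^0)^2\langle h'(z_i^0)\rangle\big),$$

so that $\sum_iq_i\le\kappa\beta$ by (4).

If $h'(z_i^0)$ vanishes on $B$, then $z_i$ never moves. By (a), the term $w_ih(z_i)$ changes on $B$ by at most $E_i=8Tq_i$.

Otherwise, being pinned gives $|z_i-z_i^0|\le\sqrt2\Delta_i\le\|v_i^0\|$ on $B$. By (b), $S_i\le CH_i$ throughout, and so $|w_i-w_i^0|\le\Gamma_i$ with $\Gamma_i=C\omega\lambda TH_i$. There are two cases.

- If $|w_i^0|\le\Gamma_i$, then $|w_ih(z_i)|\le CTq_i$ on $B$ at all times.
- If $|w_i^0|>\Gamma_i$, then $W_i\le2|w_i^0|$, and so $|z_i-z_i^0|\le\tau_i$ with $\tau_i=4\lambda T|w_i^0|$.

In both cases, the total change of $w_ih(z_i)$ at $x\in B$ is at most

$$E_i(x)=CTq_i+|w_i^0|\Big(h(z_i^0(x)+\tau_i)-h(z_i^0(x)-\tau_i)\Big).$$

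The functions $E_i$ do not depend on the training set. The pinned aligned units contribute at most

$$Z=\sum_i\mathbf 1\{i\text{ is aligned}\}\;\frac1m\sum_k\big(E_i(x_k^+)+E_i(x_k^-)\big).$$

A unit is aligned with probability at most $2/m$ over $u$. Given such a $u$, the value $z_i^0(x_k^\pm)$ is uniform, through $p$, on an interval of length $|v_i^0\cdot u|/2\ge\|v_i^0\|/4$. By (c), the mean of $E_i(x_k^\pm)$ is then at most $CTq_i$. Hence $\mathbb EZ\le CT\kappa\beta/m$.

By Markov's inequality, $Z\le CT\kappa\beta/m$ (with a larger $C$) has probability at least $3/4$. Since $Z$ does not depend on $\sigma$, this bound and $J(f^0)\le0$ hold together with probability at least $3/8$. In that event, every $\kappa$-stable run with at most $T$ updates ends with

$$J(f)\le CT^3\kappa\beta/m,$$

and cannot have stopped if $CT^3\kappa\le 2m$. A run with no update has not stopped either, as $J(f^0)\le0$. Averaging over a random initialization and then fixing the best $(u,p,\sigma)$, we have proved the following theorem.

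**Theorem 2** *Consider the MLP (3), with rectifiers or hard tanh units, and with trained or fixed output weights. Take any width $N$, any $\lambda\le1$, any $\beta,\kappa>0$, any distribution of initial parameters and any even $L\ge8$. There is a training set of the form (5), separated by a line at distance $1/(5L^2)$, on which the following holds with probability at least $3/8$: no $\kappa$-stable run of Algorithm 1 stops within $c\,(L/\kappa)^{1/3}$ updates.*

Thus, neither a larger width nor a better initialization helps. For the Simple MLP, stability is automatic, with $\kappa=\lambda(2N+1)/\beta$.

Note that the usual separations between depths (Eldan & Shamir, 2016; Safran & Lee, 2022) use targets which a shallow network of moderate width cannot represent, whereas here one unit represents the target. Failures of training at every width were known for small initializations (Boursier & Flammarion, 2024). The use of differences across a random line comes from discrepancy theory (see Chazelle et al., 1995).

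## 5. A Simple Initialization for Two Hidden Layers

A second hidden layer lets the gain of a unit grow exponentially while its direction stays pinned. We consider the fully connected MLP

$$\phi(x)=|V\tilde x|_+,\qquad\Phi(x)=|U\phi(x)+d|_+,\qquad f(x)=w\cdot\Phi(x),\tag{7}$$

with $N$ rectifiers in each hidden layer and no output bias. All entries of $V$, $U$, $d$ and $w$ are trained, with the same learning rate $\lambda\le1/12$. The initialization is given in Algorithm 2. It depends on a budget $T\ge3$ of updates and on a confidence parameter $\delta\in(0,1)$. We have not tried to optimize its scales.

**Algorithm 2** Gate Initialization

```
A ← 2^T √N,    ζ ← δ / (2 N L √n)
η ← A^(-4),    α ← ζ A^(-7),    β ← N α²
for j ∈ {1..N} do
    draw ξ_j uniformly on the unit sphere of R^(n+1)
    row j of V ← η ξ_j
    d_j ← α,    w_j ← 0
end for
U ← −I
```

Let $G_j(x)=\mathbf 1\{\xi_j\cdot\tilde x<0\}$. On this half-space, unit $j$ of the first layer is silent, and unit $j$ of the second layer outputs its bias. Outside it, apart from a thin strip, the first unit switches the second one off. We now check that training preserves this behavior.

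A coordinate of $\xi_j$ lies in $(-\zeta,\zeta)$ with probability at most $\zeta\sqrt n$. Hence, with probability at least $1-\delta/2$,

$$|\xi_j\cdot\tilde x_l|\ge\zeta\qquad\text{for all }j,l.\tag{8}$$

We assume (8), and write $\circ$ for the coordinate-wise product. Starting from the same values as $(w,d)$, we define $(\bar w,\bar d)$ by applying

$$(\bar w,\bar d)\leftarrow\big(\bar w+\lambda y\,G(x)\circ\bar d,\;\;\bar d+\lambda y\,G(x)\circ\bar w\big)\tag{9}$$

each time the actual network is updated on an example $(x,y)$. After updates on $(x^1,y^1),\dots,(x^t,y^t)$, we have for $\sigma=\pm1$

$$\bar d_j+\sigma\bar w_j=\alpha\prod_{s=1}^t\big(1+\sigma\lambda y^sG_j(x^s)\big).\tag{10}$$

For $t\le T$, this gives $\bar d_j\ge\alpha/A$ and $\|(\bar w,\bar d)\|\le A\alpha/2$.

Let $r(x)=(U+I)\phi(x)$. We prove by induction that, after any $t\le T$ updates:

(i) $\|V-V^0\|_F\le\eta\zeta/2$ and $\|U+I\|_F\le3T\sqrt NA\eta\alpha\le1$;

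(ii) $\|(w,d)-(\bar w,\bar d)\|+\|r(x)\|\le\alpha/A^3$ for all $\|x\|\le1$;

(iii) on a training input, unit $j$ of the second layer is active exactly when $G_j=1$, and $\Phi=G\circ(d+r)$.

Suppose that these hold at all earlier times; for $t=0$ there is nothing to suppose. We use $A\ge8$, $T\le A$ and $T2^TN\le A^2$.

At the earlier times, $\|w\|\le A\alpha$, the operator norm of $U$ is at most $2$, and $\|\phi(x)\|\le\sqrt2\|V\|_F\le3\sqrt N\eta$. Each update thus moves $V$ by at most $3A\alpha$ and $U$ by at most $3\sqrt NA\eta\alpha$, in Frobenius norm. Since $3TA\alpha\le3\zeta A^{-5}\le\eta\zeta/2$, we obtain (i).

It follows that $\|r(x)\|\le r^*=9TNA\eta^2\alpha$ up to time $t$. By (iii), each earlier update of $(w,d)$ is the linear map (9), whose norm is at most $1+\lambda$, plus an error of norm at most $\lambda r^*$. The left side of (ii) is therefore at most

$$(1+\lambda)^tr^*\le9A^3\eta^2\alpha\le\alpha/A^3 .$$

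Finally, the input of unit $j$ of the second layer is $d_j-\phi_j+r_j$. On a training input, (8) and (i) leave two cases. If $G_j=1$, then $\phi_j=0$ and this input is at least $\alpha/A-\alpha/A^3>0$. If $G_j=0$, then $\phi_j\ge\eta\zeta/4$ and it is at most $A\alpha-\eta\zeta/4<0$. This proves (iii).

We record three consequences. Let $\Psi=\|(\bar w,\bar d)\|^2/\beta$, which is initially $1$. By (ii) and (iii), on training inputs,

$$\Big|f(x)-\sum_jG_j(x)\,\bar w_j\bar d_j\Big|\le\alpha^2\le\beta .\tag{11}$$

On the whole unit ball we have $0\le\Phi_j\le|d_j+r_j|$, and

$$\|\nabla f\|^2\le\|\Phi\|^2+(1+\|\phi\|^2+2\|U\|^2)\|w\|^2\le\|\Phi\|^2+10\|w\|^2 .$$

With (ii), these give

$$\|w\|\,\|\Phi(x)\|\le\beta\,(1+\Psi/2),\qquad\|\nabla f(x)\|^2\le20\,\beta\,(1+\Psi).\tag{12}$$

Note that (10) is a multiplicative update, as in Winnow (Littlestone, 1988). That gradient descent on a product of two weights yields such updates is known for sparsely connected or reparametrized models (Amid & Warmuth, 2020; Chizat & Bach, 2020). Here they arise in a fully connected MLP, from the initialization alone.

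## 6. A Convergence Theorem

Given $\rho$ and $\Lambda$, we set $\varepsilon=\rho/(24\Lambda)$ and

$$D=\min\Big\{(n+1)\log\frac3\varepsilon,\;\;\frac2{\varepsilon^2}\log\frac{32}\rho\Big\}.\tag{13}$$

We have $D\ge\log(128/\rho)$. We assume, for a large enough $C$, that

$$N\ge C\,\rho^{-2}e^{2D}\big(n+\log(1/\delta)\big).\tag{14}$$

**Many gates imitate each half-space.** Write $\xi_j=\nu_j/\|\nu_j\|$, with $\nu_j$ standard Gaussian. For each unit vector $e\in\mathbb R^{n+1}$, we define an event $\mathcal A(e)$ on one such vector $\nu$, with direction $\xi$. For a unit vector $\hat x$ with $|e\cdot\hat x|\ge\varepsilon$, we call $\xi$ *wrong* on $\hat x$ if $(\xi\cdot\hat x)(e\cdot\hat x)\le0$.

If the first term attains the minimum in (13), let $\mathcal A(e)=\{\|\xi-e\|<\varepsilon\}$. At most $(3/\varepsilon)^{n+1}$ such caps cover the sphere, so the event has probability at least $e^{-D}$. On it, $\xi$ is never wrong.

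Otherwise let $\mathcal A(e)=\{\nu\cdot e\ge\sqrt D\}$, as in Langford and Shawe-Taylor (2002). Its probability is again at least $e^{-D}$, as $D\ge4$. The part of $\nu$ orthogonal to $e$ is independent of this event. Given the event, $\xi$ is thus wrong with probability at most $\exp(-D\varepsilon^2/2)=\rho/32$.

For a class of sets of VC dimension $k$, the frequencies in $N$ independent draws are uniformly within $C\sqrt{(k+\log(2/\delta))/N}$ of the probabilities, with probability at least $1-\delta/2$ (Talagrand, 1994). All our events are intersections of at most two half-spaces, in the variable $\xi$ in the first case and $\nu$ in the second. This class has VC dimension $O(n)$, so (14) makes the deviation at most $\rho e^{-D}/32$.

We assume this from now on. For every $e$, the set $\mathcal S(e)$ of indices $j$ for which $\mathcal A(e)$ occurs then has at least $Ne^{-D}/2$ elements. For every $\hat x$ as above, at most a fraction $\rho/8$ of them are wrong.

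**Many gates imitate each MLP.** Let $g\in\mathcal G(\Lambda)$. Since $\operatorname{ht}$ is odd and $\operatorname{ht}(0)=0$, we may suppose that the $a_i$ are non-negative with sum $1$. Draw $i$ with probability $a_i$, draw $\tau$ uniformly in $[-1,1]$, and let $u=u_i-(0,\tau)$. Then $0<\|u\|\le2\Lambda$ almost surely, and

$$g(x)=\mathbb E\operatorname{sign}(u\cdot\tilde x).$$

Next draw a uniform sign $\sigma$, and a uniform index $j\in\mathcal S(-\sigma u/\|u\|)$. Let $\pi$ be the law of $(j,\sigma)$.

For each $x$, the event $|u\cdot\tilde x|\le\rho/8$ has probability at most $\rho/8$. Outside it, $|u\cdot\tilde x|\ge\varepsilon\|u\|\|\tilde x\|$, so the mean of $2\sigma G_j(x)$ given $u$ is within $\rho/4$ of $\operatorname{sign}(u\cdot\tilde x)$. It is within $2$ of it in any case. Hence

$$\big|2\,\mathbb E_\pi\,\sigma G_j(x)-g(x)\big|\le\frac\rho2,\qquad\pi(j,\sigma)\le\frac{e^D}N .\tag{15}$$

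**Counting the updates.** We now bound $\Psi$ from both sides, following the potential argument for Winnow (see Grove et al., 2001). An update requires $yf(x)\le\beta$. By (9) and (11), it replaces $\Psi$ by at most

$$(1+\lambda^2)\Psi+\frac{4\lambda}\beta\,y\sum_jG_j(x)\bar w_j\bar d_j\;\le\;(1+\lambda^2)\Psi+8\lambda .$$

After $t\le T$ updates, we thus have

$$\Psi\le e^{\lambda^2t}(1+8\lambda t).\tag{16}$$

For the other side, let $Q_t=\sum_{s\le t}|1-y^sg(x^s)/\rho|_+$ be the hinge loss of $g$ on the updates. By (15),

$$\sum_{s\le t}y^s\,\mathbb E_\pi\,\sigma G_j(x^s)\ge\frac{\rho t}4-\frac{\rho Q_t}2 .$$

By (10), $\Psi$ is the uniform average over the $2N$ pairs $(j,\sigma)$ of $\prod_s(1+\sigma\lambda y^sG_j(x^s))^2$. By (15), it is at least $e^{-D}/2$ times the average under $\pi$. Jensen's inequality, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, then give

$$\log\Psi\ge-D-\log2+\frac{\lambda\rho t}2-\lambda\rho Q_t-2\lambda^2t .\tag{17}$$

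Suppose that $\lambda\le\rho/12$. Comparing (16) with (17), and using $1+8\lambda t\le\frac{64}\rho e^{\lambda\rho t/8}$, we find

$$\frac{\lambda\rho t}8\le D+\log\frac{128}\rho+\lambda\rho Q_t,$$

and therefore

$$t\le\frac{16D}{\lambda\rho}+8\,Q_t .\tag{18}$$

In the separable case $Q_t=0$, so a budget $T>16D/(\lambda\rho)$ is never reached. Inserting (18) into (16) and then into (12), we obtain our main theorem.

**Theorem 3** *Let the training set be $(\rho,\Lambda)$-separable, let $\lambda\le\rho/12$, and let $N$ satisfy (14). Initialize the MLP (7) by Algorithm 2, with $T=\lfloor16D/(\lambda\rho)\rfloor+1$. With probability at least $1-\delta$, Algorithm 1 stops after at most*

$$\frac{16D}{\lambda\rho}$$

*updates, and its final margin in the last hidden layer space, relative to the radius of this space, satisfies*

$$\frac{\min_l\,y_lf(x_l)}{\|w\|\,\sup_{\|x\|\le1}\|\Phi(x)\|}\;\ge\;\frac\rho{65D}\;e^{-16\lambda D/\rho}.$$

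*If $\lambda\le\rho/(16D)$, the run is also $440$-stable.*

Thus, the learning rate plays the same part as in the Margin Perceptron. With $\lambda=\rho/12$ there are at most $192D/\rho^2$ updates. With $\lambda=\rho/(16D)$ there are at most $256D^2/\rho^2$, and the margin is at least $\rho/(180D)$. These bounds do not depend on $L$, on $N$, or on the number of units of the reference MLP. With the second term of (13), they do not depend on $n$ either.

The training sets (5) are $(1,10L^2)$-separable by a single unit, so $D=O(\log L)$. Two hidden layers of width $O(L^{12})$ thus stop after $O(\log^2L)$ updates, in a $440$-stable run. By Theorem 2, one hidden layer of any width can need $\Omega(L^{1/3})$ updates under the same condition. For stable runs with these transfer functions, *two hidden layers are therefore both necessary and sufficient* for the bound of Theorem 3.

On the parities of section 3, Theorem 3 gives $O(n^4\log^2n)$ stable updates and a relative margin $\Omega(1/(n^2\log n))$. Theorem 1 gives $\Omega(2^n)$ and $2^{-n/2}$ for every fixed feature space.

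Note that Abbe and Sandon (2020) emulate arbitrary algorithms by gradient descent, on networks wired for that purpose. Barzilai (2026) separates learned from fixed features in running time, under every input distribution, with a two-stage method which uses a noisy sign step. Theorem 3 concerns the number of updates and the margin of the unmodified algorithm. It does not give a polynomial running time in general, and cryptographic results make one unlikely (Klivans & Sherstov, 2009).

## 7. Extension to Non-Separable Classes

Separability was used only in the last step of section 6. For an arbitrary training set, (12), (16) and (18) give the following theorem.

**Theorem 4** *Let $\lambda\le\rho/12$, let $N$ satisfy (14), and initialize by Algorithm 2 with any budget $T\ge3$. With probability at least $1-\delta$, after any $t\le T$ updates,*

$$\frac\beta{\|w\|\sup_{\|x\|\le1}\|\Phi(x)\|}\ge\frac{e^{-\lambda^2t}}{2+4\lambda t}\qquad\text{and}\qquad t\le\frac{16D}{\lambda\rho}+8\inf_{g\in\mathcal G(\Lambda)}\sum_{s\le t}\Big|1-\frac{y^sg(x^s)}\rho\Big|_+ .$$

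The first inequality shows that early stopping controls the width of the margin relative to the radius of the hidden layer space, even though this space changes.

The second gives a generalization bound by the usual conversion (Cesa-Bianchi et al., 2004). Make one pass over $L\ge3$ independent examples from any distribution, with $T=L$ and $\lambda=\rho/12$. Every classification error causes an update, and each example is independent of the network which classifies it. If we stop just before a uniformly chosen example, the expected test error is therefore at most

$$8\inf_{g\in\mathcal G(\Lambda)}\mathbb E\,\Big|1-\frac{y\,g(x)}\rho\Big|_+\;+\;\frac{192\,D}{\rho^2L}\;+\;\delta .$$

## 8. Conclusion

We have shown that plain stochastic gradient descent on a fully connected MLP, without weight decay, can satisfy a Perceptron convergence theorem whose reference is the best MLP with one hidden layer. The number of updates is polynomial where every kernel needs exponentially many, and the learning rate and early stopping control the margin. We have also shown that stable training needs a second hidden layer for this, at every width and for every initialization, even when the classes are linearly separable.

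The results have limits. The width is exponential in $D$. The initialization is designed so that the first layer hardly moves, and the network learns its hidden layer space by amplifying a few of many random half-spaces. The margin is within a factor $O(D)$ of the reference, against a factor $2$ for the Perceptron. The lower bound says nothing once $\kappa$ is of order $L$, which includes Rosenblatt's rule $\beta=0$. We leave open whether it holds without stability, and whether Theorem 3 holds for a standard Gaussian initialization.
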